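# Lower bounds for conditional gradient methods with a polyhedral local oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Shrinking Conditional Gradient method uses a modified oracle, which minimizes a linear function over the intersection of the feasible set $X\subset\mathbb R^n$ with a ball. Its complexity bound contains no explicit dimension. We show that if the ball is an $\infty$-ball, or any polyhedron with polynomially many facets, no deterministic method that sees $X$ only through this oracle has a dimension-free linear rate. For the objective $\frac12\|x\|_2^2$, reducing the error by a constant factor takes $\Omega(n^{2/5})$ calls with arbitrary axis-parallel boxes. It takes $\Omega((n/\ln m)^{1/3})$ calls with arbitrary polyhedra given by at most $m$ inequalities, $m\ge2n$. In both bounds the oracle is exact and returns an optimal vertex of its choice.

The exponent $1/3$ is optimal if the oracle answers an empty intersection with a separating halfspace, as our lower bounds allow. For such an oracle we give a method that minimizes any $L$-smooth, $\mu$-strongly convex function over any convex compact set in $O(n^{1/3}\frac L\mu\ln\frac1\varepsilon)$ calls, using polyhedra with $O(n\ln n)$ inequalities. Boxes are therefore polynomially weaker than general polyhedra.

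**Keywords:** conditional gradient method, Shrinking Conditional Gradient, local linear oracle, lower bounds.

## Introduction

We study methods that access a convex compact set $X\subset\mathbb R^n$ by solving problems
$$\operatorname{Argmin}\{\langle p,x\rangle:\ x\in X\cap B\},\tag{1}$$
where the method chooses the vector $p$ and the region $B$.

If $B\supseteq X$, this is the ordinary linear minimization oracle. After $N$ calls, the Frank–Wolfe method has error at most $2LD^2/(N+2)$, where $L$ is the smoothness constant and $D$ is the diameter of $X$. This order is optimal for $N\le n/2$, even for a strongly convex quadratic [12, 13]. Agafonov [1] deduced from this bound that a complexity $C_n\ln^\nu(1/\varepsilon)$ in the strongly convex case requires $C_n=\widetilde\Omega(\sqrt n)$.

As a way around the dimension, [1] proposes Lan's Shrinking Conditional Gradient method [13], in which $B$ is a ball, and implements it with $\infty$-balls and axis-parallel boxes. We ask how much of the dimension such an oracle can remove.

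We know of no published lower bound for (1). The recent bounds in [9, 17] concern the ordinary oracle, and those in [10] count gradients of an unknown function on a known set. For general $X$ and polyhedral $B$, the published linear rates we know of cost at least a factor $n$; see [11, 13]. The local oracle of [8] is built from the ordinary one and is subject to its lower bound.

We prove three results about deterministic methods that know $X$ only through the oracle.

1. If each $B$ is given by at most $m$ inequalities, $m\ge 2n$, then the order $LD^2/N$ remains optimal for $N\le c(n/\ln m)^{1/3}$, even when $L=\mu$. Hence $C_n=\Omega((n/\ln m)^{1/3})$.
2. If each $B$ is an axis-parallel box, it remains optimal for $N\le cn^{2/5}$. Hence $C_n=\Omega(n^{2/5})$. This covers $\infty$-balls with arbitrary centres and radii.
3. With $O(n\ln n)$ inequalities, and with separating halfspaces returned for empty intersections, one can achieve $C_n=O(n^{1/3}L/\mu)$ with $\nu=1$.

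Three sections follow. The first defines the oracle and the class of methods. The second proves the two lower bounds. The third constructs the method that attains the exponent $1/3$.

## The modified linear minimization oracle

Consider the problem
$$f(x)\to\min_{x\in X},$$
where $X$ is convex and compact, and $f$ is $\mu$-strongly convex with $L$-Lipschitz gradient. Denote the minimizer by $x^*$ and the minimum by $f^*$. Norms, diameters and the constants $L,\mu$ are Euclidean unless marked otherwise.

**Definition.** Given $p\in\mathbb R^n$ and a nonempty polyhedron $B$, a *modified oracle* for $X$ returns some point of the set (1). If $X\cap B=\varnothing$, it returns a closed halfspace that contains $X$ and does not meet $B$.

The second case does not arise in the shrinking method, whose balls are centred in $X$. Supplying the halfspace only strengthens a lower bound.

> **Algorithm 1. General method with a modified oracle**
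>
> 1. Given: $f$, a point $x_0\in X$, and a bound $D$ on the diameter of $X$.
> 2. For $t=1,\dots,N$, choose $(p_t,B_t)$ as any deterministic function of the data and the earlier answers, and call the oracle.
> 3. Output a point $y$, chosen in the same way.

The output need not be a convex combination of the answers.

With $\infty$-balls, the shrinking method has this form and needs $O(\frac{L_\infty}{\mu_\infty}\ln\frac1\varepsilon)$ calls, where the constants refer to the $\infty$-norm [13]. The dimension is hidden in this ratio. Indeed, for a quadratic on $\mathbb R^n$ with Hessian $A$, averaging over sign vectors gives
$$L_\infty\ge\operatorname{tr}A\ge n\min_iA_{ii}\ge n\mu_\infty .$$

This observation concerns one analysis of one method. The classical lower bound does not extend to all methods either, because it rests on the minimizer being far from every short convex combination of possible answers. With $\infty$-balls there is no such obstruction. If $x^*$ is known, the approximate Carathéodory theorem [15] halves the $\infty$-distance to it in $O(\ln n)$ calls. A hard set must therefore hide its minimizer from the method.

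## Dimension in methods with a modified oracle

We use a resisting oracle [16] to build a simplex one vertex at a time. As in [12, 13], each vertex has a large component orthogonal to everything before it. The difficulty is to keep the old answers exactly optimal when a much better vertex is added at the end.

Fix $L,D>0$ and $N\ge1$. Put $T=N+1$, $\sigma^2=D^2/5$, and
$$f(x)=\frac L2\|x\|^2,\qquad x_0=\frac{\sigma}{\sqrt{nT}}\,(1,\dots,1).\tag{2}$$
We may assume that the method makes exactly $N$ calls and repeats none. We treat its output as one more query, with $p_T=0$ and $B_T=\{y\}$.

Let $Z$ be a polytope. Call $h\in\mathbb R^n$ a *certificate* for the query $(p,B)$ on $Z$ if the set
$$\Pi=\{x:\ \langle h,x\rangle\le\max_{z\in Z}\langle h,z\rangle\}$$
satisfies $\min_{B\cap\Pi}\langle p,\cdot\rangle=\min_{B\cap Z}\langle p,\cdot\rangle$. A minimum over the empty set is $+\infty$.

**Lemma 1.** *Let $\dim Z\le T$ and $B=\{x:\langle b_i,x\rangle\le\gamma_i,\ i\le m\}$. There is a certificate in the span of $p$ and at most $T+1$ of the vectors $b_i$.*

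*Proof.* Let $v$ be the minimum over $B\cap Z$. The convex sets
$$\{x\in Z:\ \langle p,x\rangle<v,\ \langle b_i,x\rangle\le\gamma_i\},\qquad i\le m,$$
have no common point. By Helly's theorem, the same holds for an index set $I$ with $|I|\le T+1$.

If $v<\infty$, linear programming duality gives $\lambda_i\ge0$ such that $\langle p,x\rangle+\sum_I\lambda_i(\langle b_i,x\rangle-\gamma_i)\ge v$ on $Z$. Take $h=-p-\sum_I\lambda_ib_i$. If $v=\infty$, Farkas' lemma gives $\lambda_i\ge0$ such that $\sum_I\lambda_i(\langle b_i,x\rangle-\gamma_i)>0$ on $Z$. Take $h=-\sum_I\lambda_ib_i$. In each case the inequality extends from $Z$ to $\Pi$, so $h$ is a certificate. ∎

Put $a_0=\omega_0=x_0$ and $s_0=0$. After seeing query $t$, we will choose vectors $\xi_t,\omega_t,h_t$ and set
$$s_t=s_{t-1}+\xi_t,\qquad a_t=s_t+\omega_t,\qquad X_t=\operatorname{Conv}\{a_0,\dots,a_t\}.$$
We require three properties.

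- **(A)** The vectors $\xi_t$ and $\omega_t$ are orthogonal to each other and to all $\xi_j,\omega_j,h_j$ with $j<t$.
- **(B)** The vector $h_t$ is a certificate for $(p_t,B_t)$ on $X_t$, and $\langle h_t,\omega_t\rangle=0$.
- **(C)** We have $\|\xi_t\|^2\le\sigma^2/(4T^2)$ and $\sigma^2\le\|\omega_t\|^2\le2\sigma^2$.

The answer to query $t$ is an optimal vertex of $X_t\cap B_t$. If this set is empty, the answer is the halfspace $\Pi_t$ of the certificate.

**Lemma 2.** *Suppose (A)–(C) hold for $t=1,\dots,T$. Then $X=\operatorname{Conv}\{a_0,\dots,a_T,s_T\}$ is a simplex of diameter at most $D$. Every answer is correct for $X$, and every point returned is a vertex of $X\cap B_t$. If $y\in X$, then*
$$f(y)-f^*\ \ge\ \frac14f(x_0)=\frac{LD^2}{40(N+1)}.\tag{3}$$

*Proof.* The projection of $a_j-s_T$ onto the span of $\omega_0,\dots,\omega_T$ is $\omega_j$. Thus $X$ is a simplex, and each $X_t$ is a face of it. By (A) and (C), $\|s_T\|^2\le\sigma^2/(4T)$. The squared distance between two vertices is at most $4\sigma^2+\|s_T\|^2\le D^2$.

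By (A) and (B), the vector $h_t$ is orthogonal to $s_T-a_t$ and to $a_j-a_t$ for $j>t$. Hence $X_t\subseteq X\subseteq\Pi_t$, so answer $t$ is correct for $X$. Since $X_t$ is a face of $X$, a vertex of $X_t\cap B_t$ is a vertex of $X\cap B_t$.

If $y\in X$, the last query shows that $y\in X_T$. Write $y=\sum_jc_ja_j$ with $\sum_jc_j=1$. The Cauchy–Schwarz inequality gives
$$1\le\Big(\sum_{j=0}^Tc_j^2\|\omega_j\|^2\Big)\Big(\sum_{j=0}^T\|\omega_j\|^{-2}\Big)\le\|y\|^2\,\frac{2T}{\sigma^2}.$$
Therefore $\|y\|^2-\|s_T\|^2\ge\sigma^2/(4T)=\|x_0\|^2/4$, which proves (3). ∎

It remains to carry out one step of the construction.

**Arbitrary polyhedra.** Let $B_t$ have at most $m$ inequalities, with normals $b_i$. Assume $m\ge2n$, so that this includes $B_T$. Assume also $n\ge C_1T^3\ln m$ for a large absolute constant $C_1$.

Let $F$ be the orthogonal complement of all $\xi_j,\omega_j,h_j$ with $j<t$. Then $\dim F\ge n-3T\ge n/2$. For $|I|\le T+1$, let $F_I$ be the orthogonal projection onto $F$ of $\operatorname{span}\{p_t,\ b_i:i\in I\}$, and let $P_I$ be the orthogonal projector onto $F_I$. There are at most $(m+1)^{T+1}$ such subspaces, each of dimension at most $T+2$.

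For a standard Gaussian vector $g$ in $F$ we have $\mathbb E\exp(\|P_Ig\|^2/4)\le2^{(T+2)/2}$. Markov's inequality and a union bound show that, with probability at least $3/4$,
$$\|P_Ig\|^2\le C_2T\ln m\quad\text{for all }I,$$
where $C_2$ is absolute. By Chebyshev's inequality, $\|g\|^2\ge n/4$ with probability at least $1/2$. If $C_1\ge32C_2$, rescaling a vector with both properties gives $z\in F$ such that
$$\|z\|^2=2\sigma^2,\qquad\|P_Iz\|^2\le\frac{\sigma^2}{4T^2}\quad\text{for all }I.$$

Put $a_t=s_{t-1}+z$. This determines $X_t$, and Lemma 1 gives a certificate $h_t$ with an index set $I$. Now split $z$ as
$$\xi_t=P_Iz,\qquad\omega_t=z-P_Iz.$$
Properties (A) and (C) hold by construction. The vector $\omega_t$ lies in $F$ and is orthogonal to $F_I$, which contains the projection of $h_t$ onto $F$. This gives (B), and Lemma 2 yields our first result.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $N\ge1$, $m\ge2n$ and $n\ge CN^3\ln m$, and let $f,x_0$ be given by (2). Consider any method of the form of Algorithm 1 that makes at most $N$ calls, each with at most $m$ inequalities. There are a simplex $X\ni x_0$ of diameter at most $D$ and a modified oracle for $X$, returning optimal vertices, such that the output either lies outside $X$ or satisfies (3).*

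**Axis-parallel boxes.** Now let $B_t=\prod_i[l_i,u_i]$ with finite bounds. Here we reverse the order of the choices. We first choose a short vector $\xi_t$ that forces many constraints of the box to be slack. We then fit a long vector $\omega_t$ into that slack.

We need the $\varepsilon$-net theorem [4], combined with the bound $d$ on the VC dimension of the sign sets of a $d$-dimensional function space [7]. Its role is similar to that of sampling in Clarkson's method [6].

**Net theorem.** *There is an absolute constant $K_0$ such that, for every finite set $J$ and every linear space $\Phi$ of real functions on $J$, some $S\subseteq J$ with $|S|\le K_0\dim\Phi$ has the following property. Each $\varphi\in\Phi$ that is nonnegative on $S$ is negative at no more than $|J|/4$ points.*

Put $K=2K_0+1$ and $q=\sqrt T$, and assume $n\ge4096KT^{5/2}$. By scaling the space we may assume $\sigma^2=nq/64$. Form $G=\lfloor n/(8T)\rfloor$ disjoint groups of $8T$ coordinates. Then
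$$G\ge\frac n{16T}\ge256KT^{3/2}.\tag{4}$$
Each step removes four coordinates from every group, so at least $4T$ always remain. We maintain the following invariant: *on each current group, every $\omega_j$ chosen so far is constant and every $\xi_j$ is zero.*

*Step 1: removing the tightest coordinates.* From group $g$, remove the two coordinates $i_1,i_2$ with the smallest upper bounds. Then remove the two remaining coordinates $i_3,i_4$ with the largest lower bounds. Let $U_g$ be the smallest upper bound, and $\Lambda_g$ the largest lower bound, among the coordinates left. In the standard basis, put
$$d_g=e_{i_1}-e_{i_2}+e_{i_3}-e_{i_4}.$$
We will take $\xi_t=\sum_g\theta_gd_g$.

Let $v$ be a linear combination of the earlier $\xi_j$ and $\omega_j$. It had a constant value $v_g$ on group $g$ before the removal. For $\beta\ge0$, the constraints on the four removed coordinates give
$$v+\beta\xi_t\in B_t\quad\Longrightarrow\quad\Lambda_g+\beta|\theta_g|\le v_g\le U_g-\beta|\theta_g|\quad\text{for all }g.\tag{5}$$

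*Step 2: choosing $\xi_t$.* The conditions $\xi_t\perp h_1,\dots,h_{t-1}$ can be written as $P\theta=0$, where $P$ is an orthogonal projector in $\mathbb R^G$ of rank at most $T$. Let $J=\{g:P_{gg}\le2T/G\}$. Since $\operatorname{tr}P\le T$, we have $|J|\ge G/2$.

Let $g_0$ minimize $U_g-\Lambda_g$ over $J$. Apply the net theorem to the span of the following functions of $g\in J$: the bounds $U_g$ and $\Lambda_g$, and the values of $\omega_0,\dots,\omega_{t-1}$ on group $g$. This span contains the constants and has dimension at most $t+2\le2T$. We obtain a set $S$ with $|S|\le2K_0T$.

Take $w\in\mathbb R^G$ with $|w_{g_0}|=q$, with $|w_g|=1$ on $S\setminus\{g_0\}$, and with zeros elsewhere. Then $\|w\|^2\le KT$. For independent random signs,
$$\mathbb E\|Pw\|^2=\sum_gw_g^2P_{gg}\le2KT^2/G.$$
Fix signs for which $\|Pw\|^2$ obeys this bound. For $g\in J$, (4) gives
$$|(Pw)_g|\le\sqrt{P_{gg}}\,\|Pw\|\le2\sqrt K\,T^{3/2}/G\le\tfrac12 .$$
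Put $\theta=2(w-Pw)$. Then $P\theta=0$, $|\theta_{g_0}|\ge q$, and $|\theta_g|\ge1$ on $S$. Moreover,
$$\|\xi_t\|^2=4\|\theta\|^2\le16KT\le\sigma^2/(4T^2).$$
By the invariant, $\xi_t$ is orthogonal to all earlier $\xi_j$ and $\omega_j$.

*Step 3: finding slack.* Let $h_t$ be a certificate for the query on $Z=\operatorname{Conv}\{a_0,\dots,a_{t-1},s_t\}$. Suppose first that $Z\cap B_t\ne\varnothing$. Let $\bar x$ be an optimal point, and let $\beta\ge0$ be its weight on $s_t$. Then $\bar x=v+\beta\xi_t$ with $v$ as in (5).

Applying (5) to $g_0$ shows that $U_g-\Lambda_g\ge2\beta q$ for every $g\in J$. Applying it on $S$ shows that the functions $U_g-v_g-\beta$ and $v_g-\Lambda_g-\beta$ are nonnegative on $S$. By the choice of $S$, both are nonnegative on at least $|J|/2\ge G/4$ groups of $J$. Call these groups *good*.

In a good group, $v_g$ is at distance at least $\beta$ from both ends of $[\Lambda_g,U_g]$, and at least $\beta q$ from one end. So there is a sign $\delta_g$ such that
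$$v_g+\beta\delta_g\eta\in[\Lambda_g,U_g]\quad\text{for all }\eta\in[-1,q].\tag{6}$$
If $Z\cap B_t=\varnothing$, call every group good and put $\delta_g=1$.

*Step 4: choosing $\omega_t$.* Let $\omega$ equal $\delta_g\eta_g$ on the remaining coordinates of each good group, and zero elsewhere. Require
$$-1\le\eta_g\le q,\qquad\sum_g\eta_g=0,\qquad\omega\perp p_t,\ h_1,\dots,h_t,\ \omega_0,\dots,\omega_{t-1}.$$
These conditions define a polytope containing $\eta=0$, with $2t+2\le3T$ equations. Take a vertex. At most $3T$ of its entries lie strictly between $-1$ and $q$.

Suppose that $r$ entries equal $q$. Since the entries sum to zero, at most $q(r+3T)$ of them equal $-1$. Hence $G/4\le2q(r+3T)$, and (4) gives $r\ge G/(16q)$. Consequently
$$\|\omega\|^2\ge4Tq^2r\ge TqG/4\ge\sigma^2.$$
Put $\omega_t=\sigma\omega/\|\omega\|$. This keeps the entries $\eta_g$ in $[-1,q]$. The invariant is preserved, and (A) and (C) hold.

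It remains to check (B). Since $h_t\perp\omega_t$, the vector $h_t$ defines the same set $\Pi$ for $Z$ and for $X_t$. This settles the empty case. Otherwise, the point $\bar x+\beta\omega_t$ belongs to $X_t$, and it belongs to $B_t$ by (6). It has the same value of $\langle p_t,\cdot\rangle$ as $\bar x$. Thus $h_t$ is a certificate on $X_t$, and Lemma 2 applies again.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $N\ge1$ and $n\ge CN^{5/2}$, and let $f,x_0$ be given by (2). Consider any method of the form of Algorithm 1 that makes at most $N$ calls, each with a bounded axis-parallel box. There are a simplex $X\ni x_0$ of diameter at most $D$ and a modified oracle for $X$, returning optimal vertices, such that the output either lies outside $X$ or satisfies (3).*

A large box gives the ordinary oracle, so the Frank–Wolfe method belongs to both classes. In the ranges of Theorems 1 and 2, the optimal worst-case error is therefore $\Theta(LD^2/N)$.

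For linear rates, take $f=\frac12\|x\|^2$ and fix $\nu$. Suppose that a deterministic method always finds $y\in X$ with $f(y)-f^*\le\varepsilon f(x_0)$ in $C_n\max(\ln^\nu\frac1\varepsilon,1)$ calls. Taking $\varepsilon=1/5$ and comparing with (3) gives
$$C_n=\Omega\big((n/\ln m)^{1/3}\big)\ \text{ for polyhedra},\qquad C_n=\Omega(n^{2/5})\ \text{ for boxes}.\tag{7}$$

## A method with a polyhedral oracle for strongly convex problems

We now show that the first exponent in (7) cannot be increased. Polyhedra approximate the Euclidean ball much better when auxiliary variables are allowed [2]. The oracle has no such variables, but long and nearly orthogonal answers can play their part. We combine this idea with projections onto accumulated cuts, as in level methods [14], and with Blackwell's averaging argument [3].

The main subproblem is as follows. Given a closed halfspace $H$, either find a point of $X\cap H$ of norm at most $71$, or establish that $X\cap H$ misses the unit ball.

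Put $k=\lceil n^{1/3}\rceil$. We keep a centre $s$ with $\|s\|\le1$ and a list of *long* answers $x_1,\dots,x_j$, where $j\le k$. Let $\rho_i$ be the distance from $x_i$ to the span of its predecessors. Let $u_1,\dots,u_n$ be an orthonormal basis that begins with the Gram–Schmidt basis of the list.

While $j<k$, we use the rotated cube
$$Q=\{x:\ |\langle u_i,x-s\rangle|\le1/\sqrt k,\ \ i\le n\}.\tag{8}$$

Once $j=k$, let $M$ be the matrix with columns $x_1/\rho_1,\dots,x_k/\rho_k,u_{k+1},\dots,u_n$. Partition $\{k+1,\dots,n\}$ into blocks $I_1,\dots,I_k$ of size at most $k^2$, possibly empty. We then let $Q$ consist of the points $s+Mz$ such that
$$z_1,\dots,z_k\ge0,\qquad\sum_{j\le k}z_j\le24,\qquad2a\sqrt k\,|z_i|\le z_j+a^2\quad(j\le k,\ i\in I_j,\ a\in\mathcal A),\tag{9}$$
where $\mathcal A=\{2^\ell/\sqrt k:\ \ell=0,1,\dots,\lceil\log_2(5\sqrt k)\rceil\}$. These are $O(n\ln n)$ linear inequalities. The last ones approximate the condition $kz_i^2\le z_j$.

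> **Algorithm 2. Search for a short point of $X\cap H$**
>
> 1. Set $O=H$ and $\Sigma=0$. Start with no long answers.
> 2. If $O$ misses the unit ball, report this and stop. Otherwise let $s$ be the point of least norm in $O$.
> 3. Call the oracle with $p=0$ and $B=Q\cap H\cap\{x:\langle\Sigma,x\rangle\le31\|\Sigma\|\}$.
> 4. If it returns a halfspace $\Pi$, replace $O$ by $O\cap\Pi$.
> 5. If it returns a point $x$, store $x$ as a long answer when fewer than $k$ are stored and $x$ is at distance at least $20\sqrt k$ from their span. Otherwise call $x$ *short* and add it to $\Sigma$.
> 6. After the $k$-th short answer, return $\Sigma/k$. Until then, go to line 2.

We always have $O\supseteq X\cap H$, so a report in line 2 is correct.

*The returned point has norm at most $71$.* The projection of any point of (8) onto the span of the long answers has norm at most $\|s\|+1\le2$. It follows that $\|x_j/\rho_j-u_j\|\le1/(10\sqrt k)$. Thus $M$ is within $1/10$ of an orthogonal matrix in Frobenius norm, and in particular
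$$\|M\|\le\tfrac32,\qquad\|M^{-1}\|\le2.$$
It also follows that a short answer from (8) has norm at most $20\sqrt k+2$.

For a point of (9) and $i\in I_j$, take the least $a\in\mathcal A$ with $a^2\ge z_j$. Then $kz_i^2\le a^2\le4z_j+1/k$. Summing over the blocks gives $\sum_{i>k}z_i^2\le97k$. Hence $\|z\|^2\le24^2+97k\le26^2k$, and $\|s+Mz\|\le40\sqrt k$.

So every short answer has norm at most $40\sqrt k$. Let $\Sigma_r$ be the sum of the first $r$ of them. The constraint in line 3 gives
$$\|\Sigma_{r+1}\|^2\le(\|\Sigma_r\|+31)^2+1600k.$$
By induction, $\|\Sigma_r\|\le31r+40\sqrt{kr}$. The point $\Sigma_k/k$ lies in $X\cap H$ and has norm at most $71$.

*There are at most $k$ empty answers.* We first prove the following claim: if $w\in H$, $\|w\|\le1$ and $\|w-s\|\le1/\sqrt k$, then $B$ contains a convex combination of $w$ and the long answers. The case $w=s$ shows that $B$ is nonempty.

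For (8), the point $w$ itself belongs to $B$. For (9), put
$$d_i=|(M^{-1}(w-s))_i|+\frac{|(M^{-1}w)_i|}{\sqrt k}\quad(i\le n),\qquad\lambda_j=d_j+k\sum_{i\in I_j}d_i^2\quad(j\le k).$$
Then $\|d\|\le4/\sqrt k$, so $\sum_{j\le k}d_j\le4$ and $\sum_j\lambda_j\le20$. The number $\tau=\sum_j\lambda_j/\rho_j$ is at most $1/\sqrt k$. Consider the convex combination
$$w^\circ=(1-\tau)w+\sum_{j\le k}\frac{\lambda_j}{\rho_j}\,x_j .$$
It lies in $H$ and has norm at most $1+\frac32\cdot20=31$, so it satisfies the constraint involving $\Sigma$.

The vector $z=M^{-1}(w^\circ-s)$ differs from $(\lambda_1,\dots,\lambda_k,0,\dots,0)$ by at most $d_i$ in coordinate $i$. Therefore
$$\sum_{j\le k}z_j\le24,\qquad z_j\ge k\sum_{i\in I_j}z_i^2 .$$
Since $2a\sqrt k|z_i|\le kz_i^2+a^2$, the vector $z$ satisfies (9). This proves the claim.

Now suppose that the oracle returns $\Pi$ and the algorithm does not then stop. Let $s'$ be the new centre. Both $s'$ and the long answers lie in $\Pi$, which misses $B$. By the claim, $\|s'-s\|>1/\sqrt k$. Since $s$ had least norm in a convex set containing $s'$,
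$$\|s'\|^2\ge\|s\|^2+\|s'-s\|^2>\|s\|^2+1/k.$$
The centres stay in the unit ball, so this happens fewer than $k$ times. Counting long, short and empty answers, Algorithm 2 makes at most $3k$ calls.

*The outer loop.* We follow the local steps of [8], with the threshold test of [5]. Keep a point $c\in X$ and a number $\Delta\ge f(c)-f^*$. By strong convexity, $\|x^*-c\|\le R=\sqrt{2\Delta/\mu}$. If $\nabla f(c)=0$, then $c$ is optimal. Otherwise run Algorithm 2 in the coordinates $(x-c)/R$ with
$$H=\{x:\ \langle\nabla f(c),x-c\rangle\le-\Delta/2\}.$$

If it stops in line 2, then $x^*\notin H$. By convexity $f(c)-f^*<\Delta/2$, so we halve $\Delta$.

Otherwise it returns $x\in X\cap H$ with $\|x-c\|\le71R$. For $\gamma=\mu/(4\cdot71^2L)$,
$$f(c+\gamma(x-c))\le f(c)-\frac{\gamma\Delta}2+\frac L2\gamma^2\,71^2R^2=f(c)-\frac{\gamma\Delta}4.$$
We move to this point and multiply $\Delta$ by $1-\gamma/4$. In both cases $\Delta$ shrinks by at least this factor, which gives the last result.

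**Theorem 3.** *Let $n\ge2$, let $X\subset\mathbb R^n$ be convex and compact, and let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient. Suppose that $L$, $\mu$, a point $x_0\in X$ and a bound $\Delta_0\ge f(x_0)-f^*$ are given. For every modified oracle (including its separating halfspaces) and every $0<\varepsilon<\Delta_0$, the method above finds $y\in X$ with $f(y)-f^*\le\varepsilon$ in*
$$O\Big(n^{1/3}\Big\lceil\frac L\mu\ln\frac{\Delta_0}\varepsilon\Big\rceil\Big)$$
*calls. Each call uses a polyhedron with $O(n\ln n)$ inequalities.*

For $f=\frac12\|x\|^2$ we may take $\Delta_0=f(x_0)$. Let the allowed number of inequalities lie between a sufficiently large multiple of $n\ln n$ and a fixed power of $n$. Then (7) and Theorem 3 show that the optimal constant $C_n$ is of order $n^{1/3}$, up to a factor $(\ln n)^{1/3}$. By Theorem 2, axis-parallel boxes are worse by a factor of order at least $n^{1/15}$.

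These results count oracle calls. They do not bound the arithmetic cost of a call, or of a problem on an explicitly given set such as the cube in [1]. The lower bounds use both the determinism of the method and the oracle's freedom to choose among optimal vertices. We do not know whether $2/5$ is the right exponent for boxes, whether randomization lowers either exponent, or whether Theorem 3 holds without separating halfspaces.
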